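# Proximity Operator of the Matrix Perspective Function: A Short Proof via Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Won (2020) showed that the proximity operator of the matrix perspective function is determined by the unique root of a nonsmooth univariate function, and that a guarded Newton algorithm converges to this root globally and quadratically. We give a short, elementary proof of this result, for all inputs and with the algorithm unchanged. One identity between eigenvectors, applied twice, writes each second divided difference of the univariate function as minus an average of those of $x\mapsto\max(x,0)$. The function is therefore concave, with bounded curvature on either side of each point. Uniqueness of the root, positivity of the generalized derivatives there, and both convergence claims then follow from tangent lines.

## 1 Introduction

For a $p\times p$ symmetric matrix $\Omega\in\mathbb S^p$ and a vector $\eta\in\mathbb R^p$, the matrix perspective function is

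$$
\phi(\Omega,\eta)=\begin{cases}\frac12\eta^T\Omega^\dagger\eta,&\Omega\succeq0,\ \eta\in\mathcal R(\Omega),\\ \infty,&\text{otherwise},\end{cases}
$$

where $\Omega^\dagger$ is the pseudoinverse and $\mathcal R(\Omega)$ the range of $\Omega$. We study its proximity operator

$$
\mathbf{prox}_\phi(X,y)=\underset{\Omega\in\mathbb S^p,\ \eta\in\mathbb R^p}{\arg\min}\Big[\phi(\Omega,\eta)+\tfrac12\|\Omega-X\|_F^2+\tfrac12\|\eta-y\|_2^2\Big].
$$

The main result of Won [17] is that this operator is explicit given the unique root of a univariate function $f$, and that a guarded Newton algorithm finds the root at a quadratic rate. It is stated in [17] as Theorems 1–3, and Theorem 4 there supplies a generalized derivative for the algorithm to use. We prove all four theorems and keep their numbers.

### 1.1 The existing proof and related work

**Semismooth analysis.** The only earlier proof we know is that of [17]. It obtains $f$ from the dual of a matrix nearness problem [4, 10]. It then takes the route of Qi and Sun [13] for the nearest correlation matrix, which is also the route of the recent account [11]. The proof imports the strong semismoothness and the directional derivative of the projection onto the semidefinite cone [16], together with perturbation results for eigenvectors [5]. Four lemmas describe the derivatives of $f$ and their limits. Clarke's inverse function theorem [6] and a convergence theorem for descent methods complete the argument.

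**Divided differences.** Identity (A.3) below is the rank-one case of a classical perturbation formula associated with Löwner, Daletskii–Krein and Birman–Solomyak [2]. For resolvents it is the Aronszajn–Krein formula [15]. Iterating such formulas is standard in the theory of multiple operator integrals [12]. The case we need is a finite sum, which we verify directly.

**Concavity.** The closest result to our key step is due to Heinävaara [9, Thm. 1.0.5]: if $F'''\ge0$ in the distributional sense and $H\succeq0$, then the same holds for $t\mapsto\mathbf{Tr}\,F(A+tH)$. With $F(x)=\frac12\max(x,0)^2$, this implies that $f$ is concave. His proof combines second divided differences of $|x|$ with the analytic perturbation theory of eigenvalues. We use neither his theorem nor that theory. Monotone convergence of Newton's method on concave functions is classical, and has been applied to other projection problems in [1, 7].

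### 1.2 Contributions

This paper 1) verifies the formula for $\mathbf{prox}_\phi$ by one inequality, without forming a dual problem; 2) replaces the semismooth analysis by a single lemma, which treats singular and nonsingular matrices alike; 3) derives global and quadratic convergence from concavity, with an explicit constant. The last step also fills a gap in the original argument (Remark 2).

We use none of the results imported by [17] that are listed above. Besides the spectral theorem and basic convexity, we need only the Schur complement criterion, Weyl's monotonicity of eigenvalues and, for Theorem 4 alone, the Weierstrass approximation theorem.

## 2 Characterization of the proximity operator via complementarity

In this section we reduce the evaluation of $\mathbf{prox}_\phi$ to a scalar equation. Let $n=p+1$, $e=(0,\dots,0,1)^T\in\mathbb R^n$, and $x_+=\max(x,0)$. For $A\in\mathbb S^n$, the matrix $A_+$ is obtained by applying $x\mapsto x_+$ to the eigenvalues, and $A_-=A_+-A$. Thus $A_\pm\succeq0$ and $\langle A_+,A_-\rangle=0$ in the trace inner product. Write

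$$
M(\Omega,\eta,t)=\begin{bmatrix}\Omega&-\eta/\sqrt2\\-\eta^T/\sqrt2&t\end{bmatrix}.
$$

The map $M$ is a linear isometry from $\mathbb S^p\times\mathbb R^p\times\mathbb R$ onto $\mathbb S^n$. The Schur complement criterion [3, §A.5.5] says that

$$
M(\Omega,\eta,t)\succeq0\iff\phi(\Omega,\eta)\le t.\tag{1}
$$

Fix $(X,y)$ and, following [17], define

$$
\bar X=M(-X,-y,1),\qquad C(\mu)=\bar X-\mu ee^T,\qquad f(\mu)=1-e^TC(\mu)_+e.\tag{2}
$$

Put $B=\|\bar X\|_F^2/2>0$.

We first locate a root of $f$. The map $A\mapsto A_+$ is the projection onto the semidefinite cone, so it is monotone and nonexpansive. Since

$$
\langle C(s)_+-C(t)_+,\,C(s)-C(t)\rangle=(t-s)(f(t)-f(s)),
$$

the function $f$ is nondecreasing and 1-Lipschitz. From $\bar X_+\succeq\bar X$ we get $f(0)\le0$. For $U=C(B)_+$, the identity $\langle U,C(B)\rangle=\|U\|_F^2$ gives

$$
B\,(1-f(B))=\langle U,\bar X\rangle-\|U\|_F^2\le\tfrac14\|\bar X\|_F^2=B/2.
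$$

Hence $f(B)\ge1/2$, and $f$ has a root in $[0,B)$.

Now let $\mu^\star$ be any root, and write $\Lambda^\star=C(\mu^\star)_-$ as $M(\Omega^\star,\eta^\star,t^\star)$. Then

$$
C(\mu^\star)_+=C(\mu^\star)+\Lambda^\star=M(\Omega^\star-X,\ \eta^\star-y,\ 1-\mu^\star+t^\star).
$$

The last diagonal entry equals 1 because $f(\mu^\star)=0$, so $t^\star=\mu^\star$. If $\phi(\Omega,\eta)<\infty$, then $\Lambda=M(\Omega,\eta,\phi(\Omega,\eta))\succeq0$ by (1). As $\langle C(\mu^\star)_+,\Lambda^\star\rangle=0$, we obtain

$$
0\le\langle C(\mu^\star)_+,\Lambda-\Lambda^\star\rangle
=\langle\Omega^\star-X,\Omega-\Omega^\star\rangle+(\eta^\star-y)^T(\eta-\eta^\star)+\phi(\Omega,\eta)-t^\star .
$$

Also $t^\star\ge\phi(\Omega^\star,\eta^\star)$ by (1). Therefore $(X-\Omega^\star,y-\eta^\star)$ is a subgradient of $\phi$ at $(\Omega^\star,\eta^\star)$, which is the optimality condition for $\mathbf{prox}_\phi(X,y)$. We have proved the following.

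**Theorem 1.** *The function $f$ in (2) is nondecreasing and has a root in $[0,\|\bar X\|_F^2/2]$. For any root $\mu^\star$, partition*

$$
\Lambda^\star=(\bar X-\mu^\star ee^T)_-=\begin{bmatrix}\Lambda_{11}^\star&\lambda_{12}^\star\\ \lambda_{12}^{\star T}&\lambda_{22}^\star\end{bmatrix},\qquad\Lambda_{11}^\star\in\mathbb S^p.
$$

*Then $\mathbf{prox}_\phi(X,y)=(\Lambda_{11}^\star,-\sqrt2\,\lambda_{12}^\star)$ and $\mu^\star=\lambda_{22}^\star$.*

## 3 Quadratic convergence of the Newton algorithm

Since $f$ need not be differentiable everywhere, Newton's method takes its slopes from the following set.

**Definition 1** (generalized derivative [6]). *The set $\partial f(s)$ is the convex hull of all limits of $f'(s_k)$, where $s_k\to s$ and $f$ is differentiable at each $s_k$.*

By Section 2, $\partial f(s)\subset[0,1]$. If $f$ is concave, then $\partial f(s)$ is the closed interval between the two one-sided derivatives at $s$, and it consists of the slopes of the supporting lines [14, Thm. 25.6]:

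$$
f(\mu)\le f(s)+v(\mu-s)\qquad\text{for all }\mu\in\mathbb R,\ v\in\partial f(s).\tag{3}
$$

Let $\delta(\mu)>0$ be half the smallest modulus of a nonzero eigenvalue of $C(\mu)$, with $\delta(\mu)=1$ if $C(\mu)=0$.

**Theorem 2.** *(a) The function $f$ is concave. If $|\mu-s|<\delta(\mu)$ and $v\in\partial f(s)$, then*

$$
0\le f(s)+v(\mu-s)-f(\mu)\le(\mu-s)^2/\delta(\mu).\tag{4}
$$

*(b) The function $f$ has exactly one real root $\mu^\star$. Every $v\in\partial f(s)$ with $0\le s\le\mu^\star$ satisfies $v\ge1/(2B)>0$.*

The proof is in Appendix A. Part (b) contains Theorem 2 of [17], and part (a) shows that $f$ is strongly semismooth.

We now state the algorithm of [17], where $P_{[l,u]}$ denotes projection onto $[l,u]$.

---

**Algorithm 1** Guarded Newton [17]

Choose $\mu_0\in[0,B]$ and set $(l,u)=(0,B)$. For $k=0,1,\dots$:

1. Choose any $v_k\in\partial f(\mu_k)$.
2. If $v_k>0$, set $\Delta\mu_k=-f(\mu_k)/v_k$. Otherwise set $\Delta\mu_k=-f(\mu_k)/(v_k+|f(\mu_k)|)$.
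3. Set $\mu_{k+1}=P_{[l,u]}(\mu_k+\Delta\mu_k)$.
4. If $f(\mu_{k+1})>0$, set $u=\mu_{k+1}$. Otherwise set $l=\mu_{k+1}$.

---

**Theorem 3.** *For every $\mu_0\in[0,B]$ and every choice of the slopes $v_k$, the iterates of Algorithm 1 converge to $\mu^\star$. For all large $k$,*

$$
|\mu_{k+1}-\mu^\star|\le\frac{\|\bar X\|_F^2}{\delta(\mu^\star)}\,|\mu_k-\mu^\star|^2 .
$$

*Proof.* Since $f(\mu)$ has the sign of $\mu-\mu^\star$, the interval $[l,u]\subset[0,B]$ always contains both $\mu^\star$ and the current iterate. If $v_k>0$, then (3) gives

$$
v_k(\mu^\star-\mu_k-\Delta\mu_k)=f(\mu_k)+v_k(\mu^\star-\mu_k)\ge0.\tag{5}
$$

Thus $\mu_k+\Delta\mu_k\le\mu^\star$, and so $\mu_{k+1}\le\mu^\star$. If $v_k=0$, then $\mu_k>\mu^\star$ by Theorem 2(b), so $\Delta\mu_k=-1$ and $\mu_{k+1}=\max(l,\mu_k-1)$. As $l\le\mu^\star$, an iterate falls in $[0,\mu^\star]$ after finitely many steps.

From then on $v_k\ge1/(2B)$ and $\mu_k\le\mu_k+\Delta\mu_k\le\mu^\star$. The projection is therefore inactive, and the iterates are nondecreasing and bounded. Their limit is $\mu^\star$, because

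$$
|f(\mu_k)|=v_k(\mu_{k+1}-\mu_k)\le\mu_{k+1}-\mu_k\to0.
$$

Once $\mu^\star-\mu_k<\delta(\mu^\star)$, relations (5) and (4) yield

$$
0\le\frac{\mu^\star-\mu_{k+1}}{2B}\le v_k(\mu^\star-\mu_{k+1})\le\frac{(\mu^\star-\mu_k)^2}{\delta(\mu^\star)}.\qquad\square
$$

It remains to exhibit a slope for step 1. Let

$$
\kappa(a,b)=\frac{a_++b_+}{|a|+|b|}\quad\text{for }(a,b)\ne(0,0),\qquad\kappa(0,0)=0.
$$

The next theorem, also proved in Appendix A, identifies the slope used in [17].

**Theorem 4.** *Let $C(\mu)=P\operatorname{diag}(\lambda_1,\dots,\lambda_n)P^T$ with $P$ orthogonal, let $K=(\kappa(\lambda_i,\lambda_j))_{i,j}$, and let $\circ$ denote the entrywise product. Then*

$$
v=e^TP\big(K\circ(P^Tee^TP)\big)P^Te
$$

*is the right derivative of $f$ at $\mu$. In particular, $v\in\partial f(\mu)$.*

**Remark 1.** *If $\mu_0=0$, the proof of Theorem 3 shows that neither safeguard is ever used. The plain Newton iteration then converges monotonically.*

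**Remark 2.** *In [17], global convergence is inferred from the fact that the steps are descent directions for a convex function with Lipschitz derivative $f$. Without a line search this does not suffice. If $f$ is replaced by $\arctan(\mu-2)$, with $B=4$ and $\mu_0=0$, the iterates alternate between $0$ and $4$, since $5\arctan2>4$. Concavity excludes such cycles for the function (2).*

## 4 Discussion

The proof is short because $C(\mu)$ moves in a direction of rank one. The weights in the perturbation formula are then products of probabilities, so $f$ inherits its properties from the scalar function $x_+$ by averaging. The argument does not cover nearness problems with several constraints, such as that of [13]. The constant in Theorem 3 also depends on the input. Explaining the nearly constant iteration counts observed in [17] would require further work.

## A Proofs

### A.1 A key lemma

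Write $\theta(x)=x_+$. The divided differences of a function $\psi$ at distinct points are

$$
\psi[a,b]=\frac{\psi(a)-\psi(b)}{a-b},\qquad\psi[a,b,c]=\frac{\psi[a,b]-\psi[a,c]}{b-c}.
$$

Both are symmetric in their arguments, and $\psi$ is concave exactly when all its second divided differences are nonpositive.

Let $\xi_s$ be a random eigenvalue of $C(s)$, drawn as follows: if $C(s)q_i=a_iq_i$ for an orthonormal basis $(q_i)$, choose $i$ with probability $(e^Tq_i)^2$ and set $\xi_s=a_i$. Then $\mathbf E\,\psi(\xi_s)=e^T\psi(C(s))e$ for every $\psi$, whichever basis is used. In particular, $f(s)=1-\mathbf E\,\theta(\xi_s)$. All expectations below are finite sums over outcomes of positive probability.

**Lemma A.1.** *Let $r,s,t$ be distinct, and take $\xi_r,\xi_s,\xi_t$ independent. These variables are distinct with probability one, and*

$$
f[s,t]=\mathbf E\,\theta[\xi_s,\xi_t],\qquad f[r,s,t]=-\mathbf E\,\theta[\xi_r,\xi_s,\xi_t].\tag{A.1}
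$$

*Proof.* Let $C(s)q_i=a_iq_i$ and $C(t)z_j=b_jz_j$ for orthonormal bases $(q_i)$ and $(z_j)$. From $C(s)-C(t)=(t-s)ee^T$ we get

$$
(a_i-b_j)\,q_i^Tz_j=(t-s)(e^Tq_i)(e^Tz_j).\tag{A.2}
$$

Thus a pair $(i,j)$ with $a_i=b_j$ has probability zero. The same applies to any two of $r,s,t$, which proves distinctness. For any $\psi:\mathbb R\to\mathbb R$, expanding in both bases and using (A.2) gives

$$
\begin{aligned}
\mathbf E\,\psi(\xi_s)-\mathbf E\,\psi(\xi_t)
&=\sum_{i,j}\big(\psi(a_i)-\psi(b_j)\big)(e^Tq_i)(q_i^Tz_j)(z_j^Te)\\
&=(t-s)\sum_{a_i\ne b_j}\psi[a_i,b_j]\,(e^Tq_i)^2(e^Tz_j)^2
=(t-s)\,\mathbf E\,\psi[\xi_s,\xi_t].
\end{aligned}\tag{A.3}
$$

The choice $\psi=\theta$ gives the first formula in (A.1).

Next let $a$ be a value taken by $\xi_r$ with positive probability, and apply (A.3) to $\psi=\theta[a,\cdot\,]$. We may define $\psi(a)$ arbitrarily, since $\xi_s$ and $\xi_t$ avoid $a$. Averaging over $a$ and using the first formula, we obtain

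$$
f[r,s]-f[r,t]=(t-s)\,\mathbf E\,\theta[\xi_r,\xi_s,\xi_t].
$$

This is the second formula. $\square$

### A.2 Proof of Theorem 2

(a) Since $\theta$ is convex, (A.1) shows that $f$ is concave. This gives (3) and the left inequality in (4).

Fix $\mu$ and put $\delta=\delta(\mu)$. By Weyl's monotonicity theorem [8, §4.3], $A\preceq A'$ implies the same inequality between corresponding ordered eigenvalues. As $0\preceq ee^T\preceq I$, each ordered eigenvalue of $C(t)$ is nonincreasing and 1-Lipschitz in $t$. The nonzero eigenvalues of $C(\mu)$ have modulus at least $2\delta$, so

$$
\text{the spectrum of }C(t)\text{ avoids }
\begin{cases}(-\delta,0),&t\in[\mu-\delta,\mu],\\ (0,\delta),&t\in[\mu,\mu+\delta].\end{cases}\tag{A.4}
$$

For $a<b<c$, the quantity $\theta[a,b,c]=(\theta[b,c]-\theta[a,b])/(c-a)$ is at most $1/(c-a)$, and it vanishes unless $a<0<c$. It is therefore at most $1/\delta$ if all three points avoid $(-\delta,0)$, or if all three avoid $(0,\delta)$. By (A.1), the second divided differences of $f$ are at least $-1/\delta$ on each of the intervals $[\mu-\delta,\mu]$ and $[\mu,\mu+\delta]$.

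The case $s=\mu$ of (4) is trivial, so let $0<|\mu-s|<\delta$ and $v\in\partial f(s)$. Choose $r$ with $|\mu-r|\le\delta$ such that $s$ lies strictly between $r$ and $\mu$. By (3), $v(\mu-s)\le f[r,s](\mu-s)$. Hence

$$
\begin{aligned}
f(s)+v(\mu-s)-f(\mu)&\le(\mu-s)\big(f[r,s]-f[s,\mu]\big)\\
&=-(\mu-s)(\mu-r)\,f[r,s,\mu]\le(\mu-s)(\mu-r)/\delta .
\end{aligned}
$$

Letting $r\to s$ proves (4).

(b) Let $\mu^\star\in[0,B)$ be a root, as found in Section 2. For $s\in[0,\mu^\star]$ and $v\in\partial f(s)$, we have $f(s)\le0$ and $v\ge0$. So (3) gives

$$
\tfrac12\le f(B)\le f(s)+v(B-s)\le vB.
$$

In particular, both one-sided derivatives of $f$ at $\mu^\star$ are positive. Since $f$ is nondecreasing, it has no other root. $\square$

### A.3 Proof of Theorem 4

With $w_i=(P^Te)_i^2$, the number in the theorem is

$$
v=\sum_{i,j}w_iw_j\,\kappa(\lambda_i,\lambda_j)=\sum_iw_i\,\mathbf E\,\kappa(\lambda_i,\xi_\mu).
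$$

A check of signs shows that $\kappa(a,b)=\theta[a,b]$ for $a\ne b$. So for $t>\mu$, (A.1) reads

$$
f[\mu,t]=\sum_iw_i\,\mathbf E\,\kappa(\lambda_i,\xi_t).
$$

Let $\delta=\delta(\mu)$. By (A.4), the spectra of $C(t)$ for $t\in[\mu,\mu+\delta]$ lie in one compact set $S$ disjoint from $(0,\delta)$. Every $\kappa(a,\cdot)$ is continuous on $S$: it is continuous on $\mathbb R$ if $a\neq0$, and it is the indicator of $(0,\infty)$ if $a=0$.

The map $t\mapsto\mathbf E\,\psi(\xi_t)=e^T\psi(C(t))e$ is continuous on $[\mu,\mu+\delta]$ when $\psi$ is a polynomial. By uniform approximation, it is continuous for every $\psi$ that is continuous on $S$. Therefore $f[\mu,t]\to v$ as $t\downarrow\mu$. Since $f$ is concave, this right derivative belongs to $\partial f(\mu)$. $\square$
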